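# Probabilistic Explanations for Black-Box Linear Models: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\delta$-sufficient reason ($\delta$-SR) for a decision is a set of features that preserves the decision with probability at least $\delta$ when the other features are resampled. For linear models with binary features and uniform resampling, Subercaseaux, Arenas and Meel showed that a smallest such explanation can be found in polynomial time if $\delta$ may be perturbed by $\varepsilon$. Their algorithm reads the weights only to sort the features. We determine the cost of doing without the weights, when the model can only be evaluated.

Fix $0<\varepsilon<\delta<1$, and consider decisions that have a $\delta$-SR with at most $k$ features. Up to factors polynomial in the dimension, their notion of explanation requires $2^{\Theta(k)}$ evaluations in the worst case. The weaker task of finding a $(\delta-\varepsilon)$-SR no larger than the smallest $\delta$-SR requires $2^{\Theta(k^{1/3})}$ evaluations. For vanishing $\varepsilon$, this last exponent is $\Theta(\min\{k,\,k^{1/3}\varepsilon^{-4/3}\})$. The lower bounds are unconditional. The upper bounds hold for running time and for weights of any sign and magnitude.

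## 1 Introduction

Formal explainability asks for explanations whose accuracy and size can be guaranteed. Linear models are among the few classifiers for which this can be done efficiently, provided that the explainer sees the weights. A customer or an outside auditor, however, may only be able to submit inputs and observe decisions.

**Example 1.** Let $\mathcal L$ accept $\mathbf z\in\{0,1\}^6$ when
$$2z_1+2z_2+3z_3+3z_4+3z_5+3z_6\ge 12,$$
and let $\mathbf x=(1,\dots,1)$. Keeping the last four features of $\mathbf x$ guarantees acceptance, while keeping any other four gives acceptance with probability $3/4$. The weights make this obvious. Yet $\mathcal L$ differs from the symmetric rule "at least five ones" on just one of the 64 inputs.

We use the framework of Subercaseaux, Arenas and Meel (2025). A *linear model* $\mathcal L=(\mathbf w,t)$, with $\mathbf w\in\mathbb Q^d$ and $t\in\mathbb Q$, maps $\mathbf z\in\{0,1\}^d$ to $1$ if $\mathbf w\cdot\mathbf z\ge t$, and to $0$ otherwise. An explanation for an instance $\mathbf x$ fixes some features to their values in $\mathbf x$ and leaves a set $T\subseteq[d]$ *free*. Its *size* is $d-|T|$. Its *precision* $P(T)$ is the probability that the class remains $\mathcal L(\mathbf x)$ when the free features are drawn uniformly at random.

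**Definition 1** (Wäldchen et al., 2021; Subercaseaux et al., 2025). A *$\delta$-SR* is an explanation of precision at least $\delta$. We write $\mathrm{Min}(\delta)=\mathrm{Min}(\mathcal L,\mathbf x,\delta)$ for the least size of a $\delta$-SR. A *$(\delta,\varepsilon)$-min-SR* is a $\delta^\star$-SR of size $\mathrm{Min}(\delta^\star)$, for some $\delta^\star\in[\delta-\varepsilon,\delta+\varepsilon]$.

Subercaseaux et al. compute a $(\delta,\varepsilon)$-min-SR with probability $1-\gamma$ in time $\widetilde O(d/(\varepsilon^2\gamma^2))$. After an initial sorting step, their algorithm only evaluates the model on random inputs. One might hope to replace the sorting by sampling too, since the slack $\varepsilon$ ought to absorb exceptional inputs like the one in Example 1.

We show that this is impossible, and we find the exact order of the exponent that results. For fixed $0<\varepsilon<\delta<1$ and inputs with $\mathrm{Min}(\delta)\le k$, the worst-case number of evaluations is as follows, up to factors polynomial in $d$.

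- **(Minimum explanations)** A $(\delta,\varepsilon)$-min-SR takes $2^{\Theta(k)}$ evaluations (Theorem 3).
- **(Approximate precision)** A $(\delta-\varepsilon)$-SR of size at most $\mathrm{Min}(\delta)$ takes $2^{\Theta(k^{1/3})}$ evaluations (Theorems 1 and 2). This is our main result. Polynomially many evaluations suffice exactly when $k=O(\log^3 d)$.
- **(Approximate precision and size)** Allowing $g$ extra features changes the exponent to $\Theta(\min\{k^{1/3},\,k/(g+1)^2\})$ (Corollary 1).

Proofs omitted from the main text are given in full in the appendix.

## 2 Sufficient Reasons from Queries

**Definition 2.** A *black-box algorithm* is a randomized algorithm that receives $\mathbf x$ and the numerical parameters, and accesses $\mathcal L$ only through adaptive queries $\mathbf z\mapsto\mathcal L(\mathbf z)$. Queries are counted in the worst case, and each takes one step.

Call $X\subseteq[d]$ *safe* if flipping the features $X$ of $\mathbf x$ preserves the class. Let $f(X)=1$ if $X$ is safe, and $f(X)=0$ otherwise. Then $P(T)$ is the fraction of subsets of $T$ that are safe.

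Following Subercaseaux et al., the *score* of feature $i$ is $s_i=w_i(2x_i-1)(2\mathcal L(\mathbf x)-1)$. Write $s(X)=\sum_{i\in X}s_i$. There is a number $\tau\ge0$ such that
$$X\text{ is safe}\iff s(X)\le\tau .$$
(If $\mathcal L(\mathbf x)=0$, the natural inequality is strict. It can be made weak because there are finitely many sets.) Replacing a free feature by one of lower score can only decrease these sums. This gives the following part of their Lemma 1.

**Fact 1.** If $S$ consists of $d-\mathrm{Min}(\delta)$ features of lowest score, then $P(S)\ge\delta$.

### 2.1 Hiding a Better Explanation

To survive the slack $\varepsilon$, a hidden explanation must differ from its competitors on many completions, and queries must still miss all of them. We plant a random set, as in the oracle lower bounds of Svitkina and Fleischer (2011) for submodular optimization.

**Example 2.** Let $N\ge2$ and $\Delta\ge1$ be integers, let $r=N\Delta$, and let $d\ge70N\Delta^2$. Choose $H\subseteq[d]$ uniformly among the sets of size $4r$. Give weight $N-1$ to the features in $H$ and weight $N$ to the others. Take $\mathbf x=(1,\dots,1)$ and $t=\sum_iw_i-Nr$. Then
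$$X\text{ is safe}\iff N|X|-|X\cap H|\le Nr .$$

Write $B(m,j)=\Pr[\mathrm{Bin}(m,1/2)\le j]$.

**Lemma 1.** In Example 2 the following hold.

1. For every $H$ and every $j\le4r$, some free set of size $j$ has precision at least $B(j,r+\Delta)$.
2. Suppose a black-box algorithm makes fewer than $2^{N-1}$ queries. With probability at least $1/2$ over $H$ and its coins, the free set $T$ it returns satisfies $P(T)\le B(\min\{|T|,3r\},r)$.

*Proof.* Since $(N-1)(r+\Delta)=Nr-\Delta$, every subset of $H$ of size at most $r+\Delta$ is safe. Taking the free set inside $H$ proves part 1.

For part 2, note that every fixed set $Y$ with $|Y|\le3r$ satisfies
$$\Pr_H[\,|Y\cap H|\ge N\,]\le\binom{3r}{N}\Big(\frac{4r}{d}\Big)^N\le\Big(\frac{12eN\Delta^2}{d}\Big)^N\le2^{-N}.$$
Fix the coins, and run the algorithm on the linear model whose safe sets are those of size at most $r$. From each queried set of size greater than $r$, select a subset of size $r+1$. From the output $T$, select a subset $T_0$ of size $\min\{|T|,3r\}$. With probability at least $1/2$, every selected set meets $H$ in fewer than $N$ features.

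In that event, each large query contains an unsafe set, and is itself unsafe because the scores are positive. Queries of size at most $r$ are always safe. So the run on the true model is the same. Also, a subset of $T_0$ is safe exactly when its size is at most $r$. Hence $P(T)\le P(T_0)=B(|T_0|,r)$. ∎

The cube root can be read off this example. A shift by $\Delta$ beats the slack when $\Delta\gtrsim\varepsilon\sqrt r$, that is, when $\Delta\gtrsim\varepsilon^2N$. Hiding $H$ then takes $d\approx N\Delta^2\approx\varepsilon^4N^3$ features. Most of our work goes into showing that no linear model hides its explanations more effectively.

## 3 The Query Complexity of Approximating $\delta$-Sufficient Reasons

We first review what is known. When the model is given explicitly, minimum $\delta$-SRs are hard to compute for neural networks (Wäldchen et al., 2021) and for decision trees (Arenas et al., 2022), where they are also hard to approximate (Kozachinskiy, 2023).

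Among black-box methods, Anchors (Ribeiro et al., 2018) controls precision but gives no guarantee on size. Blanc et al. (2021) bound the size in terms of average certificate complexity, for a random instance. Koriche et al. (2026) study explanations that are $k$-sparse linear functions, with an error bound that loses a factor $2^k$ under the uniform distribution.

The closest lower bound is due to Gupta and Manoj (2022). They show that finding a minimum $1$-SR of size $k$ for a monotone function can take $\frac12\binom dk$ queries, and their hard functions are in fact linear models. As in Example 1, these differ from a symmetric function at one point, so a constant slack or one extra feature makes them easy. Messana et al. (2024) give worst-case lower bounds for optimization under an unknown knapsack constraint.

Learning the model exactly does not solve our problem. With weights in $\{0,\dots,b\}$ it takes $d^{O(b)}$ queries (Abasi et al., 2014), but weights in $\{-1,0,1\}$ already require $2^{d-o(d)}$ queries (Abboud et al., 1999).

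### 3.1 Matching Bounds

**Definition 3.** For an integer $g\ge0$, a *$(\delta,\varepsilon,g)$-SR* is a $(\delta-\varepsilon)$-SR of size at most $\mathrm{Min}(\delta)+g$.

The case $g=0$ is the first task that Subercaseaux et al. use to motivate their definition. They solve it by computing a $(\delta-\varepsilon/2,\varepsilon/2)$-min-SR.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon<\delta\le1$ and $0<\gamma<1$, and let $k\ge1$ and $g\ge0$ be integers. Let $q$ be any one of

- (a) $q=k$;
- (b) $q=k^{1/3}\varepsilon^{-4/3}$;
- (c) $q=k/g^2$, provided that $g\ge C\ln(2/\varepsilon)$.

There is a black-box algorithm, running in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\gamma))\cdot e^{Cq}$, that returns a $(\delta,\varepsilon,g)$-SR with probability at least $1-\gamma$ for every linear model and instance with $\mathrm{Min}(\delta)\le k$.

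**Theorem 2.** Fix $0<\varepsilon_0<\delta<1$. There is $c=c(\delta,\varepsilon_0)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $g\ge0$ and $d\ge k\ge1$, and suppose that
$$q:=\min\Big\{k^{1/3}\varepsilon^{-4/3},\ \frac{k}{(g+1)^2}\Big\}\ge\frac1c .$$
Suppose a black-box algorithm returns a $(\delta,\varepsilon,g)$-SR with probability at least $2/3$ for every $d$-dimensional linear model and instance with $\mathrm{Min}(\delta)\le k$. Then it makes at least $2^{cq}$ queries.

For $g=0$, the two exponents agree up to a constant factor for every $\varepsilon\le\varepsilon_0$.

Theorem 1 rests on two ideas. First, we sort the features as well as random tests allow, and show that the model is almost symmetric wherever the order may still be wrong. Second, we show that the order hardly matters in an almost symmetric linear model.

### 3.2 Sorting by Probes

Let $\prec$ be an ordering of the features, intended to list them by increasing score. A *window* $W$ is a set of consecutive features, and $L_W$ is the set of features before it.

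**Definition 4.** A *probe* consists of a window $W$, two features $i\prec j$ in $W$, and an integer $0\le\ell\le|W|-2$. To run it, draw a uniform subset $R\subseteq L_W$ and an independent uniform $\ell$-subset $Z\subseteq W\setminus\{i,j\}$. The probe *fires* if
$$f(R\cup Z\cup\{i\})=0\quad\text{and}\quad f(R\cup Z\cup\{j\})=1 .$$
The order is *$\beta$-stable* if every probe fires with probability at most $\beta$.

A probe that fires proves that $s_i>s_j$. Such exchange witnesses are also used by Abasi et al. (2014). A stable order can still be far from sorted, as Example 2 illustrates, but its mistakes have a simple structure.

The *$\ell$-th slice* of $W$ is the family of its $\ell$-subsets. Call $h:2^W\to\{0,1\}$ *$\alpha$-symmetric* if on each slice it is constant outside a fraction at most $\alpha$ of the sets.

**Lemma 2.** Let $\prec$ be $\beta$-stable. Let $W$ be a window with first feature $u$ and last feature $v\ne u$, and suppose that $s_u\ge s_v$.

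1. For every $\alpha>0$ and a uniform $R\subseteq L_W$, the function $h_R(X)=f(R\cup X)$ on $2^W$ is $\alpha$-symmetric with probability at least $1-9d^2\beta/\alpha$.
2. If $P(L_W\cup W)<1-2d\beta$, then every feature of $W$ has positive score.

### 3.3 Almost Symmetric Linear Models

For $h:2^W\to\{0,1\}$ and $Y\subseteq W$, let $P_h(Y)$ be the average of $h$ over the subsets of $Y$.

**Lemma 3.** The following holds for a sufficiently large absolute constant $C$. Let $\varepsilon,k,g,q$ be as in Theorem 1. Let $W$ consist of $n$ items with positive weights $a_i$, let $\theta\in\mathbb R$, and let $h(X)=1$ exactly when $a(X)\le\theta$. Suppose that $h$ is $\alpha$-symmetric with
$$\alpha\le\frac{\varepsilon\,e^{-Cq}}{8(n+1)^5}.$$
Let $S$ consist of $m$ lightest items, where $1\le m<n$ and $n-m\le k$. Then every $T\subseteq W$ of size $\max\{m-g,0\}$ satisfies
$$P_h(T)\ge P_h(S)-\varepsilon/4 .$$

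Case (b) is the heart of the paper. The subsets of $S$ may form only a $2^{-k}$ fraction of all sets, whereas the hypothesis allows exceptions on a fraction $2^{-O(k^{1/3})}$ when $\varepsilon$ is fixed. An arbitrary function could therefore do anything on the subsets of $S$.

Linearity prevents this. Suppose $S$ were much lighter than average. A set that contains slightly more than its expected share of $S$ would then have room for an extra item. Such sets are common enough to contradict symmetry.

With these two lemmas we can prove the upper bound.

> **Algorithm 1: BlackBoxLinearExplainer**
>
> **Input:** query access to $\mathcal L$, an instance $\mathbf x$, and parameters $\delta,\varepsilon,\gamma,q$.
>
> 1. Set $\alpha=\varepsilon e^{-Cq}/(8(d+1)^5)$, $\ \beta=\alpha\varepsilon/(36d^2)$ and $M=\lceil\beta^{-1}\ln(2d^2/\gamma)\rceil$. Start from any order.
> 2. Run every probe $M$ times. If a probe fires, exchange the positions of its features $i$ and $j$, and restart this step.
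> 3. By sampling, estimate $P(T)$ for all $d+1$ prefixes $T$ of the order, to within $\varepsilon/4$ and with total failure probability at most $\gamma/2$.
> 4. Leave free the longest prefix whose estimate is at least $\delta-3\varepsilon/4$. The empty prefix always qualifies.

*Proof of Theorem 1.* Break ties between scores in a fixed way. Each exchange strictly decreases the number of inversions, so step 2 starts at most $d^2$ times. There are at most $d^5$ probes, and step 3 needs $O(\varepsilon^{-2}\log(2d/\gamma))$ samples per prefix. This gives the running time.

An order that is not $\beta$-stable survives step 2 with probability at most $(1-\beta)^M\le\gamma/(2d^2)$. So, with probability at least $1-\gamma$, the final order is $\beta$-stable and all estimates are accurate. The output then has precision at least $\delta-\varepsilon$. To bound its size, it suffices to exhibit a prefix $T$ with
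$$|T|\ge d-\mathrm{Min}(\delta)-g\qquad\text{and}\qquad P(T)\ge\delta-\varepsilon/2. \tag{1}$$

Let $S$ be as in Fact 1. If $S$ is a prefix, we are done. Otherwise, let $u$ be the first feature outside $S$ and let $v$ be the last feature in $S$. Then $u\prec v$ and $s_u\ge s_v$. Let $W$ be the window from $u$ to $v$ and put $L=L_W$, so that $L\subseteq S\subseteq L\cup W$.

If $P(L\cup W)\ge1-\varepsilon/2$, the prefix $L\cup W$ satisfies (1). Otherwise Lemma 2 shows that all scores in $W$ are positive, and that $h_R$ is $\alpha$-symmetric except with probability $\varepsilon/4$.

Put $S'=S\cap W$ and $m=|S'|$. The set $S'$ consists of $m$ features of lowest score in $W$. Moreover $1\le m<|W|$ and $|W|-m\le\mathrm{Min}(\delta)\le k$. Let $T'$ consist of the first $\max\{m-g,0\}$ features of $W$. Whenever $h_R$ is $\alpha$-symmetric, apply Lemma 3 with weights $s_i$ and $\theta=\tau-s(R)$. This gives
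$$P(L\cup T')=\mathbb E_R\,P_{h_R}(T')\ge\mathbb E_R\,P_{h_R}(S')-\frac\varepsilon4-\frac\varepsilon4=P(S)-\frac\varepsilon2 .$$
Hence the prefix $L\cup T'$ satisfies (1). ∎

The bound $k$ need not be known, because the precision guarantee holds for every value of $k$. Try $k=1,2,4,\dots$, dividing $\gamma$ among the $O(\log d)$ trials, and stop when the output has size at most $k+g$. If this happens while $k<\mathrm{Min}(\delta)$, the output is small enough anyway.

*Proof of Theorem 2.* We may assume $d=k$, since we can add features of weight zero and delete them from any explanation. The promise $\mathrm{Min}(\delta)\le k$ is then automatic.

Let $\Phi$ be the standard normal distribution function. Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi^{-1}$ on $I=[(\delta-\varepsilon_0)/2,(1+\delta)/2]$, and put $A=6\Lambda$. Use Example 2 with
$$\Delta=\Big\lceil A\max\{g+1,(\varepsilon^2k)^{1/3}\}\Big\rceil=\big\lceil A\sqrt{k/q}\,\big\rceil,\qquad N=\Big\lfloor\frac{k}{70\Delta^2}\Big\rfloor\ge\Big\lfloor\frac{q}{280A^2}\Big\rfloor .$$
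By choosing $c$ small, we may assume that $N-1\ge cq$ and that $N$, and hence $r$, exceeds any given constant. Since $r\le k/\Delta$, we have
$$\varepsilon\sqrt r\le\Delta\sqrt{\varepsilon^2k/\Delta^3}\le\Delta/A,\qquad 1\le\Delta/A. \tag{2}$$

Suppose the algorithm makes fewer than $2^{N-1}$ queries. We show that it fails whenever the event of Lemma 1(2) occurs. We may assume $P(T)\ge\delta-\varepsilon$. Hoeffding's inequality gives $B(3r,r)\le e^{-r/6}<\delta-\varepsilon_0$. Therefore $m:=|T|<3r$ and $B(m,r)\ge\delta-\varepsilon$.

Let $\Delta'=\Delta-g-1\ge\Delta/2$. We claim that $B(m,r+\Delta')\ge\delta$. This is trivial if $m\le r$. If $m>r$ and the claim fails, put $z=(2r-m)/\sqrt m$. The Berry–Esseen theorem gives
$$\Phi(z)\ge\delta-\varepsilon-\frac1{\sqrt r},\qquad \Phi\Big(z+\frac{2\Delta'}{\sqrt m}\Big)\le\delta+\frac1{\sqrt r}.$$
Both right-hand sides lie in $I$, so $\Delta/\sqrt{3r}\le\Lambda(\varepsilon+2/\sqrt r)$. By (2), this implies $\Delta\le3\sqrt3\,\Lambda\Delta/A<\Delta$, a contradiction.

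Now $m+g+1\le3r+\Delta\le4r$. By Lemma 1(1), some free set of size $m+g+1$ has precision at least
$$B(m+g+1,r+\Delta)\ge B(m,r+\Delta')\ge\delta .$$
So the size of the output exceeds $\mathrm{Min}(\delta)+g$. It follows that, for some $H$, the algorithm fails with probability at least $1/2$. ∎

## 4 Minimum Probabilistic Explanations

A $(\delta,\varepsilon)$-min-SR must be strictly more precise than every smaller explanation. When the weights are known, this requirement can be met in polynomial time. With queries alone, it raises the exponent from $k^{1/3}$ to $k$.

**Theorem 3.** Let $0<\varepsilon<\delta<1$ and $d\ge k\ge1$, and consider linear models and instances with $\mathrm{Min}(\delta)\le k$.

1. A black-box algorithm finds a $(\delta,\varepsilon)$-min-SR with probability at least $1-\gamma$ in time $\mathrm{poly}(d,1/\varepsilon,1/\gamma)\cdot2^{O(k)}$.
2. If $k$ is sufficiently large in terms of $\delta-\varepsilon$, every black-box algorithm that finds one with probability at least $2/3$ makes at least $2^{\lfloor k/70\rfloor-1}$ queries.

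*Proof.* For part 1 we use the random threshold of Subercaseaux et al. Let $J=\lceil2d/\gamma\rceil$ and $\varepsilon'=\varepsilon/J$. Draw $\delta'$ uniformly from $\{\delta-j\varepsilon':0\le j<J\}$. The function $\mathrm{Min}$ is nondecreasing with values in $\{0,\dots,d\}$, so $\mathrm{Min}(\delta'-\varepsilon')=\mathrm{Min}(\delta')$ except with probability $d/J\le\gamma/2$. When equality holds, a $(\delta',\varepsilon',0)$-SR is a minimum $(\delta'-\varepsilon')$-SR. Theorem 1(a) finds one with failure probability $\gamma/2$.

For part 2, assume $d=k$ as before, and use Example 2 with $\Delta=1$ and $N=\lfloor k/70\rfloor$. Suppose the event of Lemma 1(2) occurs. If $|T|\ge3r$, then $P(T)\le e^{-r/6}<\delta-\varepsilon$. Otherwise, some free set of size $|T|+1$ has precision at least
$$B(|T|+1,r+1)\ge B(|T|,r)\ge P(T).$$
In both cases the output is not a $(\delta,\varepsilon)$-min-SR. ∎

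In Example 2, the class of $\mathbf x$ is exponentially rare. For $(\delta,\varepsilon)$-min-SRs, the difficulty persists with nearly balanced models and at every instance.

**Proposition 1.** Fix $\delta$ and $\varepsilon>0$ with $1/2<\delta-\varepsilon$ and $\delta+\varepsilon<1$. There is $c>0$ such that, for all large odd $d$, some distribution over linear models has the following properties.

1. Every model in its support agrees with majority on all but a $2^{-c\sqrt d}$ fraction of the instances.
2. For every $\mathbf x$, any black-box algorithm making at most $2^{c\sqrt d}$ queries returns a $(\delta,\varepsilon)$-min-SR with probability $o(1)$ over the model and its coins.

## 5 Trading Explanation Size for Queries

One may try to avoid the exponential cost by accepting a few more features. Our bounds determine how many are needed.

**Corollary 1.** Fix $0<\varepsilon<\delta<1$. Let $d\ge k\ge1$ and $g\ge0$, and put $q=\min\{k^{1/3},k/(g+1)^2\}$. On inputs with $\mathrm{Min}(\delta)\le k$, a $(\delta,\varepsilon,g)$-SR can be found with $\mathrm{poly}(d)\cdot2^{O(q)}$ queries. Once $q$ exceeds a constant, $2^{\Omega(q)}$ queries are necessary.

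*Proof.* The lower bound is Theorem 2. If $g\ge C\ln(2/\varepsilon)$, use the better of cases (b) and (c) of Theorem 1. Otherwise $g$ is bounded by a constant, so $q=\Theta(k^{1/3})$ and case (b) suffices. ∎

Thus $O(k^{1/3})$ extra features do not change the order of the exponent. When $k=\omega(\log^3d)$, polynomially many queries suffice exactly when $g=\Omega(\sqrt{k/\log d})$.

## 6 Conclusions and Future Work

The algorithm of Subercaseaux et al. cannot be made model-agnostic at polynomial cost, even under the promise that the model is linear. Without the weights, and for fixed $\delta$ and $\varepsilon$, the exponent is of order $k$ for their notion of explanation and of order $k^{1/3}$ for the task that motivates it.

Several questions remain. First, our constants and our polynomial in $d$ are large, so Algorithm 1 is not practical as it stands. Second, when $\varepsilon$ vanishes and $0<g<C\ln(2/\varepsilon)$, our two exponents can differ by a factor $O(\log^2(2/\varepsilon))$. Third, Theorem 2 is a worst-case statement, and we have not determined the complexity of $(\delta,\varepsilon,0)$-SRs for a uniformly random instance.

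## References

- Abasi, H., Abdi, A. Z., and Bshouty, N. H. (2014). Learning Boolean halfspaces with small weights from membership queries. arXiv:1405.1535.
- Abboud, E., Agha, N., Bshouty, N. H., Radwan, N., and Saleh, F. (1999). Learning threshold functions with small weights using membership queries. *COLT*.
- Arenas, M., Barceló, P., Romero, M., and Subercaseaux, B. (2022). On computing probabilistic explanations for decision trees. *NeurIPS*.
- Blais, E., Weinstein, A., and Yoshida, Y. (2012). Partially symmetric functions are efficiently isomorphism-testable. *FOCS*.
- Blanc, G., Lange, J., and Tan, L.-Y. (2021). Provably efficient, succinct, and precise explanations. *NeurIPS*.
- Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.
- Gupta, M., and Manoj, N. S. (2022). An optimal algorithm for certifying monotone functions. arXiv:2204.01224.
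- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Koriche, F., Lagniez, J.-M., and Tran, C. (2026). Probabilistic linear explanations. arXiv:2609.19077.
- Kozachinskiy, A. (2023). Inapproximability of sufficient reasons for decision trees. arXiv preprint.
- Messana, R., Chen, R., Lodi, A., and Ceselli, A. (2024). Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090.
- Ribeiro, M. T., Singh, S., and Guestrin, C. (2018). Anchors: High-precision model-agnostic explanations. *AAAI*.
- Subercaseaux, B., Arenas, M., and Meel, K. S. (2025). Probabilistic explanations for linear models. *AAAI*. arXiv:2501.00154.
- Svitkina, Z., and Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.
- Wäldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G. (2021). The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.* 70.

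## Appendix

### A.1 Standard Inequalities

We use four classical results.

- **Hoeffding (1963).** Consider a sum of $n$ variables, each in an interval of length $b$, that are independent or sampled without replacement from a finite population. It exceeds its mean by $y\ge0$ or more with probability at most $e^{-2y^2/(nb^2)}$. The same bound holds for the lower tail.
- **Berry–Esseen.** Let $Y_i$ be independent with mean zero and total variance $V>0$. The distribution function of $\sum_iY_i/\sqrt V$ differs from $\Phi$ by at most $V^{-3/2}\sum_i\mathbb E|Y_i|^3$. In particular, $|B(m,j)-\Phi((2j-m)/\sqrt m)|\le1/\sqrt m$.
- **Sperner.** An antichain of subsets of an $n$-set has at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt{n+1}$ members.
- **Entropy bounds** (Cover and Thomas, 2006, Chapter 11). With $\mathsf H$ the binary entropy in nats, $e^{n\mathsf H(j/n)}/(n+1)\le\binom nj\le e^{n\mathsf H(j/n)}$.

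We also use
$$\ln(1+y)\le y^p/p\qquad(y\ge0,\ 0<p\le1), \tag{3}$$
which follows from $(1+y)^p\le1+y^p\le e^{y^p}$.

### A.2 Lemma 2

*Proof of part 1.* Fix $1\le\ell\le|W|-1$. Let $X$ be a uniform $\ell$-subset of $W$, independent of $R$. For a permutation $\sigma$ of $W$, define
$$\rho(\sigma)=\Pr[f(R\cup X)\ne f(R\cup\sigma X)].$$
Its average over $\sigma$ is a one-slice version of the symmetric influence of Blais et al. (2012). Since $\sigma'X$ has the same distribution as $X$, we have $\rho(\sigma\sigma')\le\rho(\sigma)+\rho(\sigma')$.

Suppose $i\prec j$ and $s_i\ge s_j$. The transposition $(i\,j)$ changes $X$ only if $X$ contains exactly one of $i$ and $j$. Conditioned on this, $Z=X\setminus\{i,j\}$ is a uniform $(\ell-1)$-subset of $W\setminus\{i,j\}$. The two values of $f$ then differ exactly when the corresponding probe fires. Hence $\rho((i\,j))\le\beta$.

Now take any $i\in W\setminus\{u\}$. If $s_i\le s_u$, then $\rho((u\,i))\le\beta$. Otherwise $s_i>s_u\ge s_v$, so both $(i\,v)$ and $(u\,v)$ have $\rho\le\beta$. The identity $(u\,i)=(u\,v)(i\,v)(u\,v)$ then gives $\rho((u\,i))\le3\beta$.

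Every transposition is a product of at most three transpositions of the form $(u\,i)$. Every permutation is a product of fewer than $d$ transpositions. So $\rho(\sigma)\le9d\beta$ for all $\sigma$.

Let $p_\ell(R)$ be the average of $h_R$ on slice $\ell$. For uniform $\sigma$, the set $\sigma X$ is uniform on the slice and independent of $X$. Therefore
$$\mathbb E_R\min\{p_\ell,1-p_\ell\}\le\mathbb E_R\big[2p_\ell(1-p_\ell)\big]=\mathbb E_\sigma\,\rho(\sigma)\le9d\beta .$$
Markov's inequality and a union bound over $\ell$ finish the proof, since slices $0$ and $|W|$ have one member each. ∎

*Proof of part 2.* The set $V=L_W\cup W$ is itself a window, with $L_V=\emptyset$. Let $\pi_\ell$ be the fraction of $\ell$-subsets of $V$ that are safe. We have $\pi_0=1$, and $P(V)<1-2d\beta$ is a convex combination of the $\pi_\ell$. So $\pi_\ell-\pi_{\ell+1}>2\beta$ for some $\ell<|V|$.

For $i\in V$, define
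$$\varphi(i)=\mathbb E\,[f(Z)-f(Z\cup\{i\})],$$
where $Z$ is a uniform $\ell$-subset of $V\setminus\{i\}$. The average of $\varphi$ over $V$ is $\pi_\ell-\pi_{\ell+1}$, so some $i^\star\in V$ has $\varphi(i^\star)>2\beta$.

For $i\ne j$, couple the set $Z$ used for $i$ with the set $(i\,j)Z$ used for $j$. Put $Z'=Z\setminus\{j\}$. Checking the cases $j\in Z$ and $j\notin Z$ gives
$$\varphi(i)-\varphi(j)=\mathbb E\,[f(Z'\cup\{j\})-f(Z'\cup\{i\})].$$
This is nonnegative if $s_i\ge s_j$. Conditioned on its size, $Z'$ is a uniform subset of $V\setminus\{i,j\}$. So, by stability, the same quantity is at most $\beta$ if $i\prec j$.

Since $u$ is first in $W$ and $v$ is last in $V$, every $j\in W$ satisfies
$$\varphi(j)\ge\varphi(u)-\beta\ge\varphi(v)-\beta\ge\varphi(i^\star)-2\beta>0 .$$
Thus adding $j$ makes some safe set unsafe, which means that $s_j>0$. ∎

### A.3 Lemma 3

*Proof.* In this proof, call $X\subseteq W$ safe if $h(X)=1$. Let $C_1$ be a large absolute constant, and choose $C\ge C_1$ afterwards. Put $\kappa=n-m$, so that $1\le\kappa\le k$.

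The weights are positive, so $h$ and $P_h$ are nonincreasing under inclusion. The lemma is therefore trivial if $T=\emptyset$ or if $h$ is constant. Assume from now on that $m>g$, $h(\emptyset)=1$ and $h(W)=0$. Extend $T$ to a set $Y$ of size $m$, and note that $P_h(T)\ge P_h(Y)$.

The fraction of safe sets in slice $\ell$ is nonincreasing in $\ell$. So there is an $r\in\{0,\dots,n-1\}$ such that $h$ differs from $h_0(X)=\mathbf 1[\,|X|\le r\,]$ on at most an $\alpha$ fraction of each slice.

If $r\le1$ or $r\ge n-2$, then slices $r$ and $r+1$ have at most $n^2<1/\alpha$ members each. Hence $h=h_0$ on these slices, and by monotonicity everywhere, which gives $P_h(Y)=P_h(S)$. So assume $2\le r\le n-3$.

**Step 1: two counting bounds.** For an $m$-set $U$, let $\mathrm{err}(U)$ be the fraction of its subsets on which $h\ne h_0$. There are at most $\alpha2^n$ such sets in total, so $\mathrm{err}(U)\le2^k\alpha$. The average of $\mathrm{err}(U)$ over all $m$-sets is at most $\alpha$, so also $\mathrm{err}(U)\le\binom nm\alpha$. Since $P_{h_0}(Y)=P_{h_0}(S)$,
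$$|P_h(Y)-P_h(S)|\le2\alpha\min\Big\{2^k,\binom nm\Big\}.$$
This proves case (a). The entropy bound and (3), with $p=1/3$ and $p=2/3$, give
$$\ln\binom nm\le m\ln\Big(1+\frac\kappa m\Big)+\kappa\ln\Big(1+\frac m\kappa\Big)\le\frac92\,m^{2/3}k^{1/3}.$$
So case (b) also follows when $m\le C_1/\varepsilon^2$.

What remains is case (b) with $m>C_1/\varepsilon^2$, and case (c). Define
$$\lambda=\frac{\varepsilon\sqrt m}{16}\ \text{ in case (b)},\qquad \lambda=\frac g8\ \text{ in case (c)}.$$
In both cases $m\ge C_1\ln(2/\varepsilon)$ and $\lambda\ge200$.

**Step 2: the weights are comparable.** Rescale the weights and $\theta$ so that $a(W)=n$. Then $0\le\theta<n$. As $n\ge5$, we can choose disjoint sets $F$ and $F'$ consisting of two heaviest and three lightest items, respectively.

Let $Z$ be a uniform $(r-2)$-subset of $W\setminus(F\cup F')$. The sets $Z\cup F$ form at least an $n^{-5}$ fraction of slice $r$. The sets $Z\cup F'$ form at least an $n^{-5}$ fraction of slice $r+1$. Since $2n^5\alpha<1$, there is a $Z$ for which $Z\cup F$ is safe and $Z\cup F'$ is not. The average weight is $1$, so
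$$2\le a(F)<a(F')\le3 .$$
It follows that all weights are below $3$, all but at most one are below $3/2$, and all but at most two exceed $2/3$. In particular,
$$\tfrac23(|X|-2)\le a(X)\le\tfrac32(|X|+1)\qquad\text{for all }X\subseteq W. \tag{4}$$

**Step 3: locating the threshold.** Call a subfamily of a slice *large* if it is nonempty and contains at least a $4n\alpha$ fraction of that slice. Then $h\ne h_0$ on at most a $1/(4n)$ fraction of a large family. Write $\bar a(\mathcal E)$ for the mean weight of the sets in a family $\mathcal E$. All sets have weight in $[0,n]$, so large families satisfy
$$\bar a(\mathcal E)\le\theta+\tfrac14\ \text{ in slice }r,\qquad \bar a(\mathcal E)\ge\theta-\tfrac14\ \text{ in slice }r+1. \tag{5}$$
Applying this to the two whole slices gives
$$r-\tfrac14\le\theta\le r+\tfrac54. \tag{6}$$

Suppose $r<m/16$. By (4) and (6), safe sets have size at most $\frac32r+4\le m/4$. Then $P_h(S)\le e^{-m/8}\le\varepsilon/4$, and we are done.

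Suppose $r+1>15m/16$. Every set of size at most $0.6m$ has weight at most $0.9m+1.5\le r-\frac14$, and so is safe. Then $P_h(Y)\ge1-e^{-m/50}\ge1-\varepsilon/4$, and we are done again.

We may therefore assume
$$m/16\le r<r+1\le15m/16. \tag{7}$$

**Step 4: all $m$-sets have nearly the same weight.** Let $U$ be an $m$-set and put $\xi=a(U)-m$. We show that $|\xi|\le\lambda/2$.

Let $\nu=m\kappa/n$, so that $\nu\le\min\{m,\kappa\}\le2\nu$. We have $|a_i-1|\le2$ for all $i$, and $\xi=\kappa-a(W\setminus U)$. Hence $|\xi|\le2\min\{m,\kappa\}\le4\nu$, and we may assume $\nu>\lambda/8$.

Fix $\ell\in\{r,r+1\}$. For a uniform $\ell$-set $X$, the sets $X\cap U$, $U\setminus X$, $X\setminus U$ and $W\setminus(X\cup U)$ have expected sizes
$$E_1=\frac{\ell m}n,\quad E_2=\frac{(n-\ell)m}n,\quad E_3=\frac{\ell\kappa}n,\quad E_4=\frac{(n-\ell)\kappa}n .$$
By (7), we have $E_2,E_3,E_4\ge\nu/16$ and $E_1\ge m^2/(16n)=\nu m/(16\kappa)$. So all four are at least $\mu:=\nu^2/(16k)$.

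Choose $D\in[3\nu/\lambda,\,3\nu/\lambda+1)$ such that $E_1+D$ is an integer. Since $\nu>\lambda/8$ and $\lambda\ge200$, we have $D\le11\nu/\lambda\le\nu/16$. Let $\mathcal E$ be the family of $\ell$-sets for which the four sizes are
$$(O_1,O_2,O_3,O_4)=(E_1+D,\ E_2-D,\ E_3-D,\ E_4+D).$$
These are nonnegative integers. By the entropy bounds, the fraction of slice $\ell$ that lies in $\mathcal E$ is
$$\frac{\binom m{O_1}\binom\kappa{O_3}}{\binom n\ell}\ge\frac{e^{-\Gamma}}{(n+1)^2},\qquad\text{where }\ \Gamma=\sum_{j=1}^4\Big(O_j\ln\frac{O_j}{E_j}-O_j+E_j\Big).$$

We bound the four terms using $\ln(1+y)\le y$. The first is at most $D\ln(1+D/E_1)$. Each of the others is at most $D^2/E_j$, which is at most $2D\ln(1+D/E_j)$ because $D\le E_j$. Consequently
$$\Gamma\le7D\ln\Big(1+\frac D\mu\Big)\le\frac{77\nu}\lambda\ln\Big(1+\frac{176k}{\nu\lambda}\Big).$$
In case (b), apply (3) with $p=1/3$ and use $\nu\le m=256\lambda^2/\varepsilon^2$. This gives
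$$\Gamma=O\big(\nu^{2/3}k^{1/3}\lambda^{-4/3}\big)=O\big(k^{1/3}\varepsilon^{-4/3}\big).$$
In case (c), applying (3) with $p=1$ gives $\Gamma=O(k/\lambda^2)=O(k/g^2)$. The implied constants are absolute. So $\Gamma\le Cq$, and $\mathcal E$ is large.

A uniform member of $\mathcal E$ contains each item of $U$ with probability $\ell/n+D/m$, and each other item with probability $\ell/n-D/\kappa$. Therefore
$$\bar a(\mathcal E)=\ell+\xi D\Big(\frac1m+\frac1\kappa\Big)=\ell+\frac{\xi D}\nu .$$
For $\ell=r$, inequalities (5) and (6) give $\xi D/\nu\le3/2$. For $\ell=r+1$, they give $\xi D/\nu\ge-3/2$. In both cases $D\ge3\nu/\lambda$, so $|\xi|\le\lambda/2$.

**Step 5: comparing the precisions.** Choose a bijection $\psi:Y\to S$ that fixes $Y\cap S$ pointwise. Since $S$ consists of lightest items, $a_{\psi(i)}\le a_i$ for all $i\in Y$. By Step 4, every $X\subseteq Y$ satisfies
$$a(X)-a(\psi X)\le a(Y)-a(S)\le\lambda. \tag{8}$$
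Let $X$ be a uniform subset of $Y$, so that $\psi X$ is a uniform subset of $S$.

*Case (b).* By (8),
$$P_h(S)-P_h(Y)\le\Pr[\theta<a(X)\le\theta+\lambda].$$
We bound this by the argument of Erdős (1945). Condition on which of the two lightest items of $Y$ belong to $X$. The other $m-2$ items weigh more than $2/3$ each. So their subsets with weight in a given interval of length $2/3$ form an antichain, which has probability at most $1/\sqrt{m-1}$. At most $2\lambda$ such intervals cover an interval of length $\lambda$. Hence
$$P_h(S)-P_h(T)\le P_h(S)-P_h(Y)\le\frac{2\lambda}{\sqrt{m-1}}\le\frac{4\lambda}{\sqrt m}=\frac\varepsilon4 .$$

*Case (c).* The set $Y\setminus T$ has $g$ items. Except with probability $e^{-g/8}\le\varepsilon/4$, the set $X$ contains at least $g/4$ of them. In that event, (4) gives
$$a(X\setminus T)\ge\tfrac23(g/4-2)\ge\lambda,$$
and then (8) gives $a(X\cap T)\le a(\psi X)$. Since $X\cap T$ is a uniform subset of $T$, we conclude that $P_h(T)\ge P_h(S)-\varepsilon/4$. ∎

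### A.4 Proposition 1

*Proof.* Put $b_0=\Phi^{-1}(\delta-\varepsilon)>0$, $\ b_1=\Phi^{-1}(\delta+\varepsilon)$ and $n=\lfloor b_0\sqrt d/4\rfloor$. Let $A$ be a constant to be chosen below, and take $d$ large in terms of $A$. Choose a uniform $n$-set $H\subseteq[d]$. Set $w_i=1+A/n\le2$ for $i\in H$, and $w_i=1$ otherwise. Let $\mathcal L(\mathbf z)=1$ when $\sum_iw_i(2z_i-1)\ge0$.

For an instance $\mathbf z$, let $\sigma_i=1$ if $z_i$ equals the majority value of $\mathbf z$, and $\sigma_i=-1$ otherwise. Then $\sum_i\sigma_i\ge1$. So $\mathcal L$ can disagree with majority at $\mathbf z$ only if $\sum_{i\in H}\sigma_i\le-n/A$. By Hoeffding's inequality, this has probability at most $2e^{-n/(2A^2)}$, both for fixed $H$ and uniform $\mathbf z$, and for fixed $\mathbf z$ and random $H$. The first bound proves part 1 when $c$ is small enough.

For part 2, describe an explanation by its set $K$ of fixed features. If $|K|\le2b_1\sqrt d$, then $\sum_{i\notin K}w_i^2=d+O(\sqrt d)$. Also, $|\Phi((1+\eta)y)-\Phi(y)|=O(|\eta|)$ uniformly in $y$ for $|\eta|\le1/2$. The Berry–Esseen theorem therefore gives, for such $K$,
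$$\Big|P([d]\setminus K)-\Phi\big(s(K)/\sqrt d\,\big)\Big|\le c_0/\sqrt d, \tag{9}$$
where $c_0$ depends only on $\delta$ and $\varepsilon$.

Fix $\mathbf x$ and the coins of the algorithm. Let $K$ be its output when the model is majority. If $c$ is small enough, then with probability $1-o(1)$ the model $\mathcal L$ agrees with majority on $\mathbf x$ and on every query of this run. Assume that this happens, so that the output on $\mathcal L$ is also $K$.

Let $G$ be the set of features on which $\mathbf x$ takes its majority value. Then $|G|>d/2$, and $s_i=w_i\ge1$ on $G$. By (9), fixing $\lfloor2b_1\sqrt d\rfloor$ features of $G$ gives precision above $\delta+\varepsilon$. So the output is incorrect if $|K|>2b_1\sqrt d$.

Otherwise $|G\setminus K|\ge(1/2-o(1))d$. With probability $1-o(1)$, the set $H$ then contains at least $j=\lceil n/3\rceil$ features of $G\setminus K$. Assume this too, and suppose that $K$ is a minimum $\delta^\star$-SR with $|\delta^\star-\delta|\le\varepsilon$.

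Since $s(K)\le|K|+A$, inequality (9) forces $|K|\ge b_0\sqrt d/2\ge2n$. Remove $j+1$ features of $K\setminus H$ from $K$, and add $j$ features of $(H\cap G)\setminus K$. The resulting set $K'$ satisfies
$$s(K')-s(K)\ge j(1+A/n)-(j+1)\ge A/3-1 .$$
It is smaller than $K$, so its precision is below $\delta^\star$. Let $\Lambda$ be a Lipschitz constant of $\Phi^{-1}$ on $[1/2,(1+\delta+\varepsilon)/2]$. Applying (9) to $K$ and $K'$ gives $s(K')-s(K)\le2\Lambda c_0$. This is a contradiction if we choose $A>6\Lambda c_0+3$. ∎
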